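\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{runningexample}{Running Example}
\newcommand{\prm}{\bm{\theta}}
\newcommand{\z}{\bm{z}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\Cb}{\overline{C}}

\begin{document}

\title{A Short Convergence Proof for Resilient Primal-Dual Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual methods let a coordinator allocate resources among agents whose costs remain private, but forged messages can destabilize them. Turan, Uribe, Wai and Alizadeh introduced two median-based remedies with linear convergence guarantees: to a neighborhood of a robustified solution under static impersonation attacks, and to the exact regularized solution under dynamic ones. We derive both guarantees from one inequality, obtained by testing the projection step at two points. For dynamic attacks it gives a Lyapunov function that contracts at every iteration, so neither nested error estimates nor a lemma on delayed recursions is needed. The printed statements require three corrections, and we show by example that each is necessary. With these made, our proof covers all of the original step sizes at a rate that is at least as good. It also covers solutions on the boundary of the feasible set, which the original argument misses.
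\end{abstract}

\section{Introduction}

Sharing a limited resource among many users is a recurring task in networked systems, from assigning rates on a data link to charging electric vehicles behind one transformer. When the users keep their costs private, a standard solution is the regularized primal-dual method \cite{koshal}: the agents report their demands, a coordinator answers with prices, and both sides take projected gradient steps.

The prices, however, are only as reliable as the reports. Turan, Uribe, Wai and Alizadeh \cite{turan} considered an attacker who may overwrite reports at will, and proposed to filter them through a median-based mean. Their Theorem~1, which goes back to \cite{uribe}, treats a \emph{static} attack on a fixed minority of the agents and gives linear convergence to a neighborhood of a robustified solution. Their Theorem~2 treats a \emph{dynamic} attack, in which a minority of each agent's last $m$ reports may be forged, and gives linear convergence to the exact regularized solution.

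The second theorem is the harder one, and its proof includes that of the first. It spans five appendices \cite[Apps.~B, D--G]{turan}. The estimator is compared with the mean of the authentic reports through a lemma on geometric medians \cite{feng}. The resulting error is bounded by past gradients, which contain errors of their own, and these are bounded over a second window. The outcome is a recursion with delay $2(m-1)$, which is solved by a lemma from \cite{faj}.

We replace this chain with a direct argument, and contribute the following.
\begin{itemize}
\item We prove a one-step inequality with a free parameter $\eta$. The static theorem is the case in which $\eta$ equals the step size. For larger $\eta$, the inequality also controls the length of the step. The error under a dynamic attack is bounded by recent step lengths, so the dynamic theorem follows too. No result of \cite{turan} is used.
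\item We show that the printed statements are false without three corrections, which concern the monotonicity modulus, an inverted Lipschitz constant, and the treatment of past iterates. We prove the corrected statements without adding a hypothesis to either convergence claim.
\item The shorter proof gives better bounds. The number of iterations grows linearly rather than quadratically in $m$, and the constants stay bounded as the forged fraction approaches $1/2$.
\end{itemize}

\noindent\textbf{Related work:}
The analysis in \cite{turan} is modeled on that of incremental aggregated gradient methods \cite{gop}, and we know of no later proof of its theorems. Resilient allocation without a coordinator is studied in \cite{wang}. Delayed gradient descent-ascent is shown to converge linearly in \cite{adibi}, without constraints and with a cubic dependence on the delay. Other delayed primal-dual schemes are analyzed in \cite{latafat}, and the oracle complexity of variational inequalities with a fixed delay is determined in \cite{censor}.

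Our ingredients have the following precedents.
\begin{itemize}
\item Combining a distance inequality with a descent inequality is familiar from proximal gradient methods. The closest such analysis is that of Feyzmahdavian and Johansson \cite{fj} for minimization with delays. A saddle point problem has no objective that descends, and we use the linear term $\langle\Phi(\z^\star),\z-\z^\star\rangle$ in its place. Malitsky \cite{malitsky} keeps this term in his Lyapunov function for the reflected gradient method.
\item Adding a weighted sum of past squared steps to a Lyapunov function is a device from asynchronous fixed-point methods \cite{arock,hannah}.
\item The estimator is the ``mean around median'' of \cite{xie}. Our Proposition~\ref{prop:median} is a variant of the elementary bounds in \cite{xie,farhadkhani}.
\end{itemize}
What we add is their combination in Lemma~\ref{lem:step} and Theorem~\ref{thm:dynamic}. For static attacks, our argument reduces to the usual perturbation calculation, carried out once for the joint primal-dual variable.

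\noindent\textbf{Paper Organization:}
Section~\ref{sec:overview} recalls the primal-dual method. Section~\ref{sec:problem} describes the attacks, the resilient algorithms and the claims of \cite{turan}. Section~\ref{sec:results} states our results, and Section~\ref{sec:study} gives the counterexamples. Appendices~\ref{app:step}--\ref{app:dynamic} contain the entire proof of both theorems.

\noindent\textbf{Notations.}
Norms are Euclidean, $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$, and $[x]_+=\max\{x,0\}$. Agent $i$ owns the block $\prm_i\in\mathbb R^d$ of $\prm$, whose coordinates are $\theta_{i,j}$. We write $\overline{\prm}=\frac1N\sum_{i=1}^N\prm_i$.

\section{Overview of the Primal-Dual Method}\label{sec:overview}

The $N$ agents wish to minimize $\frac1N\sum_i f_i(\prm_i)$ over $\prm_i\in\mathcal C_i$, subject to $g_t(\overline{\prm})\le0$ for $t=1,\dots,T$. The functions $f_i$ and $g_t$ are convex and continuously differentiable, and the sets $\mathcal C_i$ are convex and compact. For $\upsilon>0$, the regularized Lagrangian is
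\begin{equation}\label{eq:lagr}
\begin{split}
\mathcal L_\upsilon(\prm;\bm\lambda)={}&\frac1N\sum_{i}\Big(f_i(\prm_i)+\frac\upsilon2\|\prm_i\|^2\Big)\\
&+\sum_{t}\lambda_tg_t(\overline{\prm})-\frac\upsilon2\|\bm\lambda\|^2 .
\end{split}
\end{equation}
Put $\z=(\prm,\bm\lambda)$, $\mathcal Z=\prod_i\mathcal C_i\times\mathbb R_+^T$ and $\Phi=(\nabla_{\prm}\mathcal L_\upsilon,-\nabla_{\bm\lambda}\mathcal L_\upsilon)$. The saddle point $\z^\star$ of \eqref{eq:lagr} satisfies the optimality condition
\begin{equation}\label{eq:vi}
\langle\Phi(\z^\star),\z-\z^\star\rangle\ge0,\qquad \z\in\mathcal Z.
\end{equation}
Throughout, $\mu>0$ is any strong monotonicity modulus of $\Phi$:
\begin{equation}\label{eq:mono}
\langle\Phi(\z)-\Phi(\z'),\z-\z'\rangle\ge\mu\|\z-\z'\|^2,\quad \z,\z'\in\mathcal Z .
\end{equation}
One can always take $\mu=\upsilon/N$. Indeed, the unregularized Lagrangian is convex-concave, so its gradient map is monotone, and the regularizers add $(\upsilon\prm/N,\upsilon\bm\lambda)$ to that map.

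Given a step size $\gamma>0$ and a point $\bm x^{(k)}$ computed by the coordinator, iteration $k$ is
\begin{equation}\label{eq:update}
\begin{split}
\prm_i^{(k+1)}&=\mathcal P_{\mathcal C_i}\Big(\prm_i^{(k)}-\tfrac\gamma N\big[\nabla f_i(\prm_i^{(k)})+\upsilon\prm_i^{(k)}\\
&\hspace{2.3cm}+{\textstyle\sum_t}\lambda_t^{(k)}\nabla g_t(\bm x^{(k)})\big]\Big),\\
\lambda_t^{(k+1)}&=\big[\lambda_t^{(k)}+\gamma\big(g_t(\bm x^{(k)})-\upsilon\lambda_t^{(k)}\big)\big]_+ ,
\end{split}
\end{equation}
starting from $\z^{(0)}\in\mathcal Z$. Let $\bm e^{(k)}$ be the difference between the direction used in \eqref{eq:update} and $\Phi(\z^{(k)})$, so that
\begin{equation}\label{eq:iter}
\z^{(k+1)}=\mathcal P_{\mathcal Z}\big(\z^{(k)}-\gamma(\Phi(\z^{(k)})+\bm e^{(k)})\big).
\end{equation}
The basic method has $\bm x^{(k)}=\overline{\prm}^{(k)}$ and $\bm e^{(k)}=\bm0$. We track four nonnegative quantities, namely the distance, the step, the error and the gap in \eqref{eq:vi}:
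\begin{align*}
D_k&=\|\z^{(k)}-\z^\star\|^2, & S_k&=\|\z^{(k+1)}-\z^{(k)}\|^2,\\
E_k&=\|\bm e^{(k)}\|^2, & G_k&=2\langle\Phi(\z^\star),\z^{(k)}-\z^\star\rangle .
\end{align*}

\begin{runningexample}[A Boundary Solution]
Let $N=d=T=\upsilon=1$, $\mathcal C_1=[0,2]$, $f_1(\theta)=2\theta$ and $g_1(\theta)=1-\theta$. Then $\Phi=(2+\theta-\lambda,\ \theta+\lambda-1)$, $\mu=1$ and $\z^\star=(0,1)$. Here $\Phi(\z^\star)=(1,0)$ is not zero, and $G_k=2\theta^{(k)}$.
\end{runningexample}

\section{Problem Formulation}\label{sec:problem}

At iteration $k$ the coordinator receives a report from each agent $i$. An authentic report equals $\prm_i^{(k)}$, and a forged one is arbitrary. Both algorithms of \cite{turan} use the following estimator. Let $0\le\alpha<1/2$, with $\alpha n$ an integer. The \emph{$\alpha$-robust mean} of $n$ real numbers is the average of the $(1-\alpha)n$ of them nearest to their median, with ties broken arbitrarily. For vectors it is taken coordinatewise.

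We keep the standing hypotheses of \cite{turan}.

\begin{assumption}\label{ass:main}
Each $\nabla g_t$ is $L$-Lipschitz and has norm at most $B$ on $\mathbb R^d$. Each $\mathcal C_i$ contains $\bm0$ and has diameter at most $R$. The map $\Phi$ is $L_\Phi$-Lipschitz, and hence $\mu\le L_\Phi$.
\end{assumption}

The last bound is applied only between an iterate and $\z^\star$. As in \cite{turan}, $\lb$ denotes an upper bound on the multipliers $\lambda_t^{(k)}$. Section~\ref{sec:remarks} recalls why one exists.

\subsection{Attack Scenarios}

\emph{1) Static impersonation.}
The agents in an unknown fixed set $\mathcal H$ always report authentically, where $|\mathcal H|\ge(1-\alpha_1)N$ and $\alpha_1<1/2$. Let $\overline{\prm}_{\mathcal H}$ be their mean parameter, and let $\overline g_t=g_t+\alpha_1(RB+\frac12LR^2)$. The robustified Lagrangian is \eqref{eq:lagr} with the first sum restricted to $\mathcal H$ and with $\overline g_t((1-\alpha_1)\overline{\prm}_{\mathcal H})$ in place of $g_t(\overline{\prm})$. In this scenario $\z$, $\mathcal Z$, $\Phi$ and $\z^\star$ refer to that Lagrangian, and \eqref{eq:vi} and \eqref{eq:mono} hold for the same reasons as before.

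The \emph{robust algorithm} \cite[Alg.~2]{turan} runs \eqref{eq:update} for $i\in\mathcal H$ with $\overline g_t$ in place of $g_t$. It uses $\bm x^{(k)}=(1-\alpha_1)\widehat{\prm}{}^{(k)}_{\mathcal H}$, where $\widehat{\prm}{}^{(k)}_{\mathcal H}$ is the $\alpha_1$-robust mean of the $N$ current reports. It therefore has the form \eqref{eq:iter}.

\emph{2) Dynamic impersonation.}
Among any $m$ consecutive reports of any agent, at most $\alpha_2m$ are forged, where $\alpha_2<1/2$. Put $\tau=m-1$. For $k<\tau$, the \emph{averaging algorithm} \cite[Alg.~3]{turan} runs \eqref{eq:update} with the plain mean of the reports. For $k\ge\tau$ it uses $\bm x^{(k)}=\frac1N\sum_i\widehat{\prm}{}_i^{(k)}$, where $\widehat{\prm}{}_i^{(k)}$ is the $\alpha_2$-robust mean of the last $m$ reports of agent $i$.

\subsection{Limitations of the Existing Analysis}\label{sec:claims}

We state the claims of \cite{turan} with corrections (C1) and (C2) below already made. Its Theorem~1 says that the robust algorithm satisfies
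\begin{equation}\label{eq:old1}
D_{k+1}\le(1-\gamma\mu+2\gamma^2L_\Phi^2)D_k+\Big(\frac{4\gamma}\mu+2\gamma^2\Big)E_k,
\end{equation}
and that $\limsup_kD_k\le\frac{4/\mu+2\gamma}{\mu-2\gamma L_\Phi^2}\overline E$ if $\gamma<\mu/(2L_\Phi^2)$ and $E_k\le\overline E$ for all $k$.

Its Theorem~2 involves the constants
\begin{align*}
C_\alpha&=\frac{2\alpha_2}{1-\alpha_2}\Big(1+\frac{1-\alpha_2}{\sqrt{1-2\alpha_2}}\Big)\sqrt d,\\
C_0&=L_\Phi+(1+\sqrt d)\lb LT,\\
\Cb&=\frac{T^2(\lb^2L^2+B^2)}N\Big(\frac{1+C_\alpha}{1-\alpha_2}+C_\alpha\Big)^2C_0^2\tau^2 .
\end{align*}
It says that the averaging algorithm converges to $\z^\star$ whenever
\begin{equation}\label{eq:sigma}
\sigma:=\mu-2\gamma L_\Phi^2-\frac{4\Cb\gamma^2}\mu-2\Cb\gamma^3>0,
\end{equation}
and that $D_k$ then decays geometrically at the rate
\begin{equation}\label{eq:rho}
\rho=(1-\gamma\sigma)^{1/(2m-1)} .
\end{equation}
The theorem also records an intermediate recursion for $k\ge2\tau$:
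\begin{equation}\label{eq:old2}
\begin{split}
D_{k+1}\le{}&(1-\gamma\mu+2\gamma^2L_\Phi^2)D_k\\
&+\Big(\frac{4\gamma}\mu+2\gamma^2\Big)\gamma^2\Cb\max_{0\le\ell\le2\tau}D_{k-\ell}.
\end{split}
\end{equation}

Section~\ref{sec:study} shows that each of the following corrections is needed.
\begin{itemize}
\item[(C1)] The printed statements have $(1-\alpha_1)\upsilon$ (static) or $\upsilon$ (dynamic) in place of $\mu$, and the proofs use these numbers as moduli in \eqref{eq:mono}. In general the modulus is only $\upsilon/N$. Our statements allow any valid $\mu$, so they include the printed values whenever those are valid.
\item[(C2)] The printed $C_0$ has $1/L_\Phi$ in place of $L_\Phi$, because a Lipschitz bound is inverted in \cite[App.~F]{turan}.
\item[(C3)] The printed decay bound is $D_k\le\rho^{k-2\tau}D_{2\tau}$. The algorithm has memory, so the prefactor must also account for earlier iterates. Moreover, \eqref{eq:old2} is derived using $\Phi(\z^\star)=\bm0$, and it can fail at a boundary solution. We prove convergence under \eqref{eq:sigma} at the rate \eqref{eq:rho} wherever $\z^\star$ lies. We also recover \eqref{eq:old2} in the case for which it was derived.
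\end{itemize}

\section{Convergence of the Resilient Algorithms}\label{sec:results}

Both theorems rest on the following inequality, which holds for arbitrary errors.

\begin{lemma}\label{lem:step}
For every $\eta\ge\gamma$, the iteration \eqref{eq:iter} satisfies
\begin{equation}\label{eq:step}
\begin{split}
&D_{k+1}+\eta G_{k+1}+\frac{\eta-\gamma}\gamma S_k\\
&\quad\le(1-\gamma\mu+2\gamma\eta L_\Phi^2)D_k+(\eta-\gamma)G_k\\
&\qquad+\gamma\Big(\frac1\mu+2\eta\Big)E_k .
\end{split}
\end{equation}
\end{lemma}

Appendix~\ref{app:step} gives the proof. The coefficient of $D_k$ stays below one for all $\eta<\mu/(2L_\Phi^2)$. A small step size thus leaves room for a large multiple of $S_k$ on the left.

\subsection{Static Impersonation Attack}

The choice $\eta=\gamma$ gives \cite[Thm.~1]{turan}, with the constant $4$ improved to $1$.

\begin{theorem}\label{thm:static}
The robust algorithm satisfies, for all $k\ge0$,
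\begin{equation}\label{eq:static}
D_{k+1}\le(1-\gamma\mu+2\gamma^2L_\Phi^2)D_k+\Big(\frac{\gamma}\mu+2\gamma^2\Big)E_k .
\end{equation}
If $\gamma<\mu/(2L_\Phi^2)$ and $E_k\le\overline E$ for all $k$, then
\[
\limsup_{k\to\infty}D_k\le\frac{1/\mu+2\gamma}{\mu-2\gamma L_\Phi^2}\,\overline E .
\]
\end{theorem}

The deduction is in Appendix~\ref{app:static}.

\subsection{Dynamic Impersonation Attack}

We need only one property of the estimator, proved in Appendix~\ref{app:median}.

\begin{proposition}\label{prop:median}
If at least $(1-\alpha)n$ of $n$ real numbers lie in a closed interval $I$ of length $w$, then their $\alpha$-robust mean is within distance $\alpha w/(1-\alpha)$ of $I$.
\end{proposition}

The attacker can therefore shift the estimate for an agent only in proportion to how far that agent has recently moved. Appendix~\ref{app:error} turns this into the following bound.

\begin{lemma}\label{lem:error}
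The averaging algorithm satisfies, for all $k\ge\tau$,
\begin{equation}\label{eq:error}
E_k\le K\tau\sum_{\ell=1}^{\tau}\|\prm^{(k-\ell+1)}-\prm^{(k-\ell)}\|^2\le K\tau\sum_{\ell=1}^\tau S_{k-\ell},
\end{equation}
where $K=T^2(\lb^2L^2+B^2)/\big(N(1-\alpha_2)^2\big)$.
\end{lemma}

We now take $\eta$ large enough that the term $S_k$ in \eqref{eq:step} absorbs the errors which this step can cause in the next $\tau$ iterations. This gives the main result.

\begin{theorem}\label{thm:dynamic}
Let $\eta=\gamma+2\gamma^2K\tau^2/\mu$, $\delta=1-2\eta L_\Phi^2/\mu$, and
\[
V_k=D_k+\eta G_k+\frac{2\gamma K\tau}\mu\sum_{\ell=1}^\tau(m-\ell)S_{k-\ell}.
\]
If $\delta>0$, then the averaging algorithm satisfies, for all $k\ge\tau$,
\begin{equation}\label{eq:contract}
V_{k+1}\le qV_k,\qquad q=1-\delta\min\Big\{\gamma\mu,\frac1{2m}\Big\}.
\end{equation}
Condition \eqref{eq:sigma} implies that $\delta>0$ and $q\le\rho$. Under \eqref{eq:sigma}, therefore,
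\[
\|\z^{(k)}-\z^\star\|^2\le\rho^{k-2\tau}V_{2\tau}\quad\text{for all }k\ge2\tau,
\]
and $\z^{(k)}\to\z^\star$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:dynamic}.

\begin{runningexample}[Lyapunov Function]
Take $m=2$ and $\alpha_2=0$. Then $K=1$, $L_\Phi^2=2$ and $\eta=\gamma+2\gamma^2$. The function $V_k=D_k+2\eta\theta^{(k)}+2\gamma S_{k-1}$ contracts whenever $4\gamma+8\gamma^2<1$. The distance $D_k$ alone can vanish and then become positive again, as Section~\ref{sec:ex3} shows.
\end{runningexample}

\subsection{Remarks}\label{sec:remarks}

\begin{itemize}
\item \emph{Window size.} The step size $\gamma=\min\{\mu/(8L_\Phi^2),\ \mu/(4\tau\sqrt KL_\Phi)\}$ gives $\delta\ge1/2$. With the other constants fixed, \eqref{eq:contract} then reduces $V_k$ by a factor $\epsilon$ in $O(m\log(1/\epsilon))$ iterations. By comparison, \eqref{eq:sigma} and \eqref{eq:rho} give $1-\rho=O(m^{-2})$. Unlike $\Cb$, the constant $K$ has no explicit dependence on $d$ and no singularity at $\alpha_2=1/2$.
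\item \emph{Bounded multipliers.} By Proposition~\ref{prop:median}, the robust estimates lie in a fixed compact set. On that set the constraint functions are at most some $M\ge0$. The step size conditions of both theorems imply $\gamma\upsilon\le1$, since $\mu,\upsilon\le L_\Phi$. As observed in \cite{turan}, \eqref{eq:update} then gives $\lambda_t^{(k+1)}\le\max\{\lambda_t^{(k)},M/\upsilon\}$ from the first robust iteration on.
\end{itemize}

Two further assertions of \cite{turan} also follow quickly, although neither is needed above. The first is the $O(\alpha_1^2)$ size of the static neighborhood, and the second is the intermediate recursion. They are proved in Appendices~\ref{app:size} and~\ref{app:old}.

\begin{proposition}\label{prop:size}
In Theorem~\ref{thm:static} one may take
\[
\overline E=\alpha_1^2\Big(\frac{\lb^2T^2}N\big(2LR\sqrt d+B\big)^2+4TB^2R^2d\Big).
\]
\end{proposition}

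\begin{proposition}\label{prop:old}
If $\nabla_{\prm}\mathcal L_\upsilon(\z^\star)=\bm0$, then the averaging algorithm satisfies \eqref{eq:old2} for all $k\ge2\tau$.
\end{proposition}

\section{Analytical Study}\label{sec:study}

This section justifies (C1)--(C3) and is independent of the proofs. No report is forged in any of the examples. We take $d=T=1$ and $\alpha_2=0$, so the windowed estimator is a moving average.

\subsection{The Modulus}

Let $f_i=0$, $g_1=-1$, $\mathcal C_i=[-1,1]$, $\lambda^{(0)}=0$ and $\prm^{(0)}\ne\bm0$. Then $B=L=0$, $L_\Phi=\upsilon$, $\z^\star=\bm0$ and $E_k=\Cb=0$. Both algorithms give
\[
D_{k+1}=(1-\gamma\upsilon/N)^2D_k .
\]
For small $\gamma$, this contradicts \eqref{eq:old1} with $(1-\alpha_1)\upsilon$ in place of $\mu$ once $(1-\alpha_1)N>2$. It contradicts the rate \eqref{eq:rho} with $\upsilon$ in place of $\mu$ once $N>2(2m-1)$.

\subsection{The Lipschitz Constant}

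Let $N=1$, $\mathcal C_1=[-1,1]$, $f_1(\theta)=-B\theta$ and $g_1(\theta)=B\theta+\upsilon$. Then $\z^\star=(0,1)$, $\mu=\upsilon$ and $L_\Phi^2=B^2+\upsilon^2$. Fix $\tau\ge12$, and put $\gamma=h/B$ and $\upsilon=chB$, where $h>0$ and $\tau/4\le c\le\tau/4+1$. Write $\xi=\lambda-1$. While the projections are inactive, the iteration for $k\ge\tau$ is
\begin{align*}
\theta^{(k+1)}&=(1-ch^2)\theta^{(k)}-h\xi^{(k)},\\
\xi^{(k+1)}&=(1-ch^2)\xi^{(k)}+\tfrac hm{\textstyle\sum_{\ell=0}^\tau}\theta^{(k-\ell)} .
\end{align*}
Its characteristic polynomial is $\zeta^\tau(\zeta-1+ch^2)^2+\frac{h^2}m\sum_{\ell=0}^\tau\zeta^\ell$. As $h\to0$, uniformly in $c$, exactly $\tau$ roots tend to $0$. The other two are $\zeta_\pm=1\pm\mathrm ih+(\tau/4-c)h^2+O(h^3)$, so
\[
|\zeta_\pm|^2=1+(1+\tau/2-2c)h^2+O(h^3).
\]
For small $h$, continuity provides a value of $c$ in the stated range with $|\zeta_\pm|=1$. All solutions of the linear recursion are then bounded, so a run started close enough to $\z^\star$ never activates a projection.

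Such a run does not converge to $\z^\star$ unless it starts there. If it did converge, it would have no component along $\zeta_\pm$. From $k=\tau$ on it would then obey a recursion of order $\tau$ with coefficients $o(1)$, giving $D_{2\tau}=o(1)\max_{k<2\tau}D_k$. This is impossible for small $h$, because each of the first $2\tau$ steps has length $O(h)\sqrt{D_0}$.

Now fix $h$ and $c$ and let $B\to\infty$, which does not change the run. With $1/L_\Phi$ in $C_0$ we have $\Cb\le\tau^2$, so the last two terms of \eqref{eq:sigma} tend to zero. Meanwhile $\upsilon-2\gamma L_\Phi^2=hB(c-2-2c^2h^2)\to\infty$. The printed step size condition thus holds for a run that does not converge to $\z^\star$.

In this example $K=B^2$ and $\gamma\le4\mu/(\tau B^2)$. Hence the step size of order $\mu/(\tau\sqrt KL_\Phi)$ allowed by Theorem~\ref{thm:dynamic} is the largest possible up to a constant factor.

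\subsection{The Past Iterates}\label{sec:ex3}

Consider the running example with $m=2$ and small $\gamma$, and again write $\xi=\lambda-1$. Near $\z^\star$ the iteration is
\begin{align*}
\theta^{(k+1)}&=\big[(1-\gamma)\theta^{(k)}-\gamma+\gamma\xi^{(k)}\big]_+,\\
\xi^{(k+1)}&=(1-\gamma)\xi^{(k)}-\gamma x^{(k)},
\end{align*}
where $x^{(0)}=\theta^{(0)}$ and $x^{(k)}=(\theta^{(k)}+\theta^{(k-1)})/2$ for $k\ge1$. Start at $\theta^{(0)}=3\gamma/2$. For $|\xi^{(0)}|\le1/4$, the value $\xi^{(2)}$ is an affine function of $\xi^{(0)}$ with slope $1+O(\gamma)$ and intercept $O(\gamma^2)$. Choose $\xi^{(0)}=O(\gamma^2)$ to make it zero. Then
\[
\theta^{(1)}=\tfrac\gamma2+O(\gamma^2),\quad\theta^{(2)}=\theta^{(3)}=0,\quad\xi^{(3)}=-\tfrac\gamma2\theta^{(1)} .
\]
So $D_2=0$ while $D_3\sim\gamma^4/16$, and no multiple of $D_{2\tau}=D_2$ bounds the later distances. Also $D_0,D_1=O(\gamma^2)$, so the right side of \eqref{eq:old2} at $k=2$ is $O(\gamma^5)$. Thus \eqref{eq:old2} fails for every constant $\Cb$ that is independent of $\gamma$.

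\section{Conclusion}

The static and dynamic guarantees of \cite{turan}, once corrected, follow from one inequality for a perturbed projected step. Under a dynamic attack the error is bounded by recent step lengths, and the projection inequality controls those lengths directly. Leaving the error in this form, rather than converting it into distances from the solution, removes the longest part of the original proof. It also improves the rate and covers boundary solutions.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $\bm u=\Phi(\z^{(k)})-\Phi(\z^\star)+\bm e^{(k)}$ and $\bm p=\z^{(k)}-\gamma\bm u$. Since $\z^{(k+1)}$ is the projection of $\bm p-\gamma\Phi(\z^\star)$, every $\bm y\in\mathcal Z$ satisfies
\begin{align*}
2\gamma\langle\Phi(\z^\star),\z^{(k+1)}-\bm y\rangle
&\le2\langle\bm p-\z^{(k+1)},\z^{(k+1)}-\bm y\rangle\\
&\le\|\bm p-\bm y\|^2-\|\z^{(k+1)}-\bm y\|^2 .
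\end{align*}
The choices $\bm y=\z^\star$ and $\bm y=\z^{(k)}$ give
\begin{gather*}
D_{k+1}+\gamma G_{k+1}\le D_k-2\gamma\langle\bm u,\z^{(k)}-\z^\star\rangle+\gamma^2\|\bm u\|^2,\\
S_k+\gamma G_{k+1}\le\gamma G_k+\gamma^2\|\bm u\|^2 .
\end{gather*}
Add $(\eta-\gamma)/\gamma$ times the second inequality to the first, so that $\|\bm u\|^2$ has coefficient $\gamma\eta$. Then \eqref{eq:step} follows from $\|\bm u\|^2\le2L_\Phi^2D_k+2E_k$ and, by \eqref{eq:mono},
\begin{align*}
-2\langle\bm u,\z^{(k)}-\z^\star\rangle&\le-2\mu D_k+2\sqrt{D_kE_k}\\
&\le-\mu D_k+E_k/\mu .
\end{align*}

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

Take $\eta=\gamma$ in \eqref{eq:step} and drop $\gamma G_{k+1}\ge0$ to obtain \eqref{eq:static}. If $\gamma<\mu/(2L_\Phi^2)$, then $\gamma\mu<1/2$ and the coefficient of $D_k$ lies in $(0,1)$. Summing the geometric series gives the bound on the limit superior.

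\section{Proof of Proposition~\ref{prop:median}}\label{app:median}

More than half of the numbers lie in $I$, so the median does too. At least $(1-\alpha)n$ numbers are therefore within $w$ of the median. Hence each of the $(1-\alpha)n$ selected numbers is within $w$ of the median, and so within $w$ of $I$. At most $\alpha n$ of them lie outside $I$. Moving these to their nearest points in $I$ brings the average into $I$ and changes it by at most $\alpha w/(1-\alpha)$.

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

Fix an agent $i$ and a coordinate $j$. The true values $\theta_{i,j}^{(k-\tau)},\dots,\theta_{i,j}^{(k)}$ span an interval of length
\[
w\le\sum_{\ell=1}^\tau\big|\theta_{i,j}^{(k-\ell+1)}-\theta_{i,j}^{(k-\ell)}\big| .
\]
It contains the current value and the $j$th coordinate of every authentic report in the window. Proposition~\ref{prop:median} thus gives $|\widehat\theta_{i,j}^{(k)}-\theta_{i,j}^{(k)}|\le w/(1-\alpha_2)$. Square this, apply the Cauchy--Schwarz inequality, and sum over $i$ and $j$:
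\begin{align*}
\varepsilon^2&:=\|\bm x^{(k)}-\overline{\prm}^{(k)}\|^2\le\frac1N\sum_i\|\widehat{\prm}{}_i^{(k)}-\prm_i^{(k)}\|^2\\
&\le\frac{\tau}{N(1-\alpha_2)^2}\sum_{\ell=1}^\tau\|\prm^{(k-\ell+1)}-\prm^{(k-\ell)}\|^2 .
\end{align*}
By \eqref{eq:update} and Assumption~\ref{ass:main}, each of the $N$ primal blocks of $\bm e^{(k)}$ has norm at most $\lb LT\varepsilon/N$, and each of its $T$ dual entries has modulus at most $B\varepsilon$. So $E_k\le T^2(\lb^2L^2+B^2)\varepsilon^2$, which proves \eqref{eq:error}.

\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

Put $b=2\gamma K\tau/\mu$, so that $b\tau=(\eta-\gamma)/\gamma$. Let
\[
Q_k=\sum_{\ell=1}^\tau S_{k-\ell},\qquad W_k=\sum_{\ell=1}^\tau(m-\ell)S_{k-\ell}.
\]
Then $V_k=D_k+\eta G_k+bW_k$, and
\[
W_{k+1}=\tau S_k+W_k-Q_k,\qquad W_k\le mQ_k .
\]
Since $\mu\le L_\Phi$, we have $2\eta\mu\le1-\delta$. By Lemma~\ref{lem:error}, the last term of \eqref{eq:step} is therefore at most
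\[
\frac{\gamma(2-\delta)}\mu K\tau Q_k=\Big(1-\frac\delta2\Big)bQ_k .
\]
Adding $b(W_k-Q_k)$ to both sides of \eqref{eq:step} now gives
\[
V_{k+1}\le(1-\gamma\mu\delta)D_k+\Big(1-\frac\gamma\eta\Big)\eta G_k+\Big(1-\frac\delta{2m}\Big)bW_k .
\]
Because $1/\eta\ge2\mu$ and $\delta<1$, each factor in parentheses is at most $q$. This proves \eqref{eq:contract}.

It remains to compare constants. By definition $\Cb\ge K\tau^2L_\Phi^2$, so
\[
\sigma\le\mu-2\gamma L_\Phi^2-4\gamma^2K\tau^2L_\Phi^2/\mu=\mu\delta .
\]
Thus \eqref{eq:sigma} implies $\delta>0$, and hence $\gamma\mu\le\eta\mu<1/2$. With $s=\gamma\sigma\in(0,1/2)$, we get $q\le1-\delta\gamma\mu/m\le1-s/m$. For $m=1$ this says $q\le\rho$. For $m\ge2$,
\[
q^{2m-1}\le e^{-3s/2}\le1-s=\rho^{2m-1},
\]
where the middle inequality holds at $s=0$ and $s=1/2$, and in between by convexity. The remaining claims follow from $D_k\le V_k$.

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

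Fix a coordinate, and let $\mathcal N$ be the set of agents selected by the estimator. The values of the agents in $\mathcal H$ lie in an interval $I$ of length $R$. As in Appendix~\ref{app:median}, moving the selected values into $I$ changes their mean by at most $\alpha_1R/(1-\alpha_1)$. Since $|\mathcal H|\ge|\mathcal N|$, the uniform distributions on $\mathcal N$ and $\mathcal H$ have total variation distance $|\mathcal H\setminus\mathcal N|/|\mathcal H|\le\alpha_1/(1-\alpha_1)$. The new mean is thus within $\alpha_1R/(1-\alpha_1)$ of the mean over $\mathcal H$. Combining the $d$ coordinates,
\[
\|\bm x^{(k)}-\bm y\|\le2\alpha_1R\sqrt d,\qquad\bm y:=(1-\alpha_1)\overline{\prm}{}^{(k)}_{\mathcal H}.
\]
Each dual entry of $\bm e^{(k)}$ therefore has modulus at most $2\alpha_1BR\sqrt d$. Each primal block equals
\[
\frac1N\sum_t\lambda_t^{(k)}\Big(\nabla g_t(\bm x^{(k)})-\frac{(1-\alpha_1)N}{|\mathcal H|}\nabla g_t(\bm y)\Big).
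\]
The inner fraction lies in $[1-\alpha_1,1]$, so the block has norm at most $\alpha_1\lb T(2LR\sqrt d+B)/N$. Summing the squares gives the claim.

\section{Proof of Proposition~\ref{prop:old}}\label{app:old}

Let $\Delta=\max_{0\le\ell\le2\tau}\sqrt{D_{k-\ell}}$ and $\kappa=1+2\alpha_2/(1-\alpha_2)$, so that $\kappa\le1+C_\alpha$. Fix $n$ with $k-\tau\le n<k$. Apply Proposition~\ref{prop:median} to the interval of radius $\Delta$ around each coordinate of $\prm_i^\star$. This gives $\|\widehat{\prm}{}_i^{(n)}-\prm_i^\star\|\le\kappa\sqrt d\,\Delta$, and hence $\|\bm x^{(n)}-\overline{\prm}^{(n)}\|\le\kappa(1+\sqrt d)\Delta$. The primal part of $\bm e^{(n)}$ has norm at most $\lb LT$ times this.

By hypothesis $\|\nabla_{\prm}\mathcal L_\upsilon(\z^{(n)})\|\le L_\Phi\Delta$. Since the projection is nonexpansive, $\|\prm^{(n+1)}-\prm^{(n)}\|\le\gamma\kappa C_0\Delta$. Lemma~\ref{lem:error} now gives
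\[
E_k\le K\tau^2\gamma^2\kappa^2C_0^2\Delta^2\le\gamma^2\Cb\Delta^2 ,
\]
and \eqref{eq:step} with $\eta=\gamma$ yields \eqref{eq:old2}.

\end{document}
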